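\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\own}{\operatorname{own}}
\newcommand{\pv}{p_{\mathrm{VCG}}}

\title{Computing stable alliances of specialized service providers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choreography enactment pricing game of Cohen, Cordeiro and Echabbi. Their main result gives a formula for a unique stable imputation, said to exist exactly when the user's budget reaches the VCG payment. We show that this statement fails, and we replace it. Call the providers specialized if each owns one service, or if the network is staged and each works in one stage. For specialized providers and every budget, we compute in polynomial time an alliance that collects the whole surplus, with a division that is stable among its members. For two stages this alliance is the grand coalition. We also find the exact budget up to which specialized providers have a non-empty core; it never exceeds the VCG payment. With two services per provider, finding a stable alliance is NP-hard. With unrestricted ownership, deciding whether the earlier formula is stable is $\Pi_2^p$-complete.
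\end{abstract}

\section{Introduction}

A service choreography is assembled from components sold by independent providers. The user buys the cheapest combination that does the job. Providers who jointly hold a cheap combination and can block all the others are able to raise the price to the user's budget. Such an alliance lasts only if its members agree on how to divide the gain.

Cohen, Cordeiro and Echabbi~\cite{CCE} modeled this market as a cooperative game and studied its bargaining set. Their Theorems~1 and~2 state that there is a unique stable imputation, given by an explicit formula, and that it exists if and only if the budget is at least the Vickrey--Clarke--Groves (VCG) payment. They derive a polynomial detection algorithm from this. Their argument examines only coalitions that omit one provider, and the conclusions do not hold in general. The formula can be unstable, stable imputations need not be unique, and they exist below the VCG payment.

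We prove the following results in its place. \emph{Specialized} networks are those with one service per provider, and staged networks with each provider confined to one stage.
\begin{itemize}
\item In a specialized network, for \emph{every} budget, an alliance that collects the whole surplus and a stable division for it can be computed in polynomial time (Theorem~\ref{th:main}).
\item With two services per provider the same task is NP-hard, even with two stages and zero costs. So is finding a stable imputation for the grand coalition (Theorem~\ref{th:np}).
\item With unrestricted ownership, deciding whether the formula of~\cite{CCE} is stable is $\Pi_2^p$-complete (Theorem~\ref{th:pi}). The formula is stable above the VCG payment when there are five disjoint cuts and five disjoint nearly cheapest paths, but then it is far from unique (Theorem~\ref{th:many}).
\item In a specialized network the core is non-empty exactly up to a budget $p_0$, computable in polynomial time. The VCG payment is an upper bound on $p_0$, and is attained for two stages (Theorem~\ref{th:core}).
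\end{itemize}

Stability in Theorem~\ref{th:main} is that of the bargaining set for a coalition structure: members object against members, and both sides may recruit outsiders. The computed division is also stable for the grand coalition, which is the setting of~\cite{CCE}, when there are two stages or the budget is at most $p_0$. For the remaining specialized networks we do not settle the complexity of the grand coalition.

\section{Problem statement}

A \emph{network} is a directed acyclic graph with terminals $s$ and $t$. Its other vertices are \emph{services}. Each service has a rational cost $c_w\ge0$ and an owner in the set $N$ of $n$ providers. A \emph{path} always means an $s$--$t$ path. We write $c(Q)$ for the total cost of a path $Q$ and $\own(Q)$ for the set of its owners. A set $X\subseteq N$ \emph{contains} $Q$ if $\own(Q)\subseteq X$. It is a \emph{cut} if $N\setminus X$ contains no path. As in~\cite{CCE}, a path exists and no single provider owns an entire path.

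Let $c^X$ be the least cost of a path contained in $X$, or $\infty$ if there is none. Put $c^{-X}=c^{N\setminus X}$ and $c^*=c^N$. The user has a rational budget $p>c^*$, and $W=p-c^*$ is the \emph{surplus}. (Smaller budgets leave nothing to divide.)

A network is \emph{staged} if its services are partitioned into stages $V_1,\dots,V_r$, and every arc goes from $s$ to $V_1$, from some $V_\ell$ to $V_{\ell+1}$, or from $V_r$ to $t$.

\begin{definition}
A network is \emph{specialized} if
\begin{enumerate}
\item[(a)] every provider owns one service, or
\item[(b)] it is staged, and the services of each provider lie in one stage.
\end{enumerate}
\end{definition}

Both networks drawn in~\cite{CCE} have two stages, and the one whose owners are specified is of type~(b). In a specialized network a path meets each provider at most once.

\section{Cooperative game theory}\label{sec:coop}

\subsection{Alliances and imputations}

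Let $v$ be a monotone game on $N$ with $v(\emptyset)=0$ and $v(\{i\})=0$ for all $i$. We write $x(S)=\sum_{k\in S}x_k$, and $S-i$ for $S\setminus\{i\}$. The \emph{excess} of $S$ at $x$ is $e(S)=v(S)-x(S)$.

An \emph{alliance} is a set $K$ with $v(K)=v(N)$. An \emph{imputation for $K$} is a vector $x\ge0$ that vanishes outside $K$ and satisfies $x(K)=v(N)$. When no alliance is named, $K$ is the grand coalition $N$.

\subsection{Stability}

\paragraph{The core.} It consists of the imputations at which no coalition has positive excess.

\paragraph{The bargaining set.} We describe objections by the gains they offer over $x$. An \emph{objection of $i$ against $j$} is a pair $(S,\delta)$ in which $i\in S\subseteq N-j$, the vector $\delta\ge0$ vanishes outside $S$, $\delta_i>0$, and $\delta(S)\le e(S)$. A coalition $T$ with $j\in T\subseteq N-i$ \emph{counters} it if
\[
\delta(T)\le e(T),
\]
that is, if $T$ can pay all its members their current payoffs plus the gains they were promised. An objection that no coalition counters is \emph{justified}.

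\begin{definition}
An imputation for $K$ is \emph{stable for $K$} if no member of $K$ has a justified objection against another member.
\end{definition}

These imputations form the bargaining set~\cite{AM} for the structure consisting of $K$ and singletons. This set is never empty~\cite{Peleg}.

\paragraph{The prekernel.} Let $u$ be a game on $K$, and let $x\in\mathbb R^K$ satisfy $x(K)=u(K)$. Put
\[
\sigma_{ij}(x)=\max\{u(S)-x(S): i\in S\subseteq K-j\}.
\]
The vector $x$ is in the \emph{prekernel} if $\sigma_{ij}(x)=\sigma_{ji}(x)$ for all $i\ne j$. It is in the \emph{least core} if, among all such efficient vectors, it minimizes the largest excess of a proper non-empty coalition. When the core is non-empty, it contains the least core.

We use a theorem of Faigle, Kern and Kuipers~\cite{FKK}. \emph{Consider a class of games with rational values of polynomial encoding length. Suppose that a proper non-empty coalition of maximum excess can be found in polynomial time for every rational allocation. Then a vector in the intersection of the prekernel and the least core can be computed in polynomial time.}

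\section{The choreography enactment pricing game}

A coalition can charge up to the budget or the cost of the best outside path, whichever is smaller. It may also decline to sell. Its value is therefore
\begin{equation}\label{eq:v}
v(X)=\max\bigl\{0,\ \min(p,c^{-X})-c^X\bigr\}.
\end{equation}
This game is monotone, singletons have value $0$, and $v(N)=W$. As observed in~\cite{CCE}, every cut that contains a cheapest path is an alliance.

Put $m_j=c^{-\{j\}}-c^*$. The total VCG payment is $\pv=c^*+\sum_j m_j$, possibly infinite. Let $N_p$ be the set of providers that lie on a path of cost at most $p$. For $p\ge\pv$, the imputation proposed in~\cite{CCE} can be written as
\begin{equation}\label{eq:cce}
\hat x_j=m_j+\frac{p-\pv}{|N_p|}\quad(j\in N_p),\qquad \hat x_j=0\quad(j\notin N_p).
\end{equation}

\paragraph{Example.} Take two disjoint paths $a_1a_2$ and $b_1b_2b_3$, with five providers, zero costs and $p=5$. Then $\pv=0$ and $\hat x=(1,1,1,1,1)$. The coalition $\{a_1,a_2,b_1\}$ has excess $2$. With it, $a_1$ objects against $b_2$, keeping a gain of $1/2$ and offering $3/2$ to $a_2$. The only coalition of positive value without $a_1$ is $\{a_2,b_1,b_2,b_3\}$, and its excess is $1<3/2$. The objection is justified, so $\hat x$ is not stable.

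\medskip
Smaller coalitions thus have to be taken into account. Maximizing the excess means choosing a path to sell together with a set of rival services to withdraw. The second choice is an interdiction problem, and the next section selects an alliance for which it is easy.

\section{Stable coalitions in the pricing game}

\subsection{Specialized providers}

For an alliance $K$, put $O=N\setminus K$ and define a game on $K$ in which outsiders help for free:
\[
u(S)=v(S\cup O)=\max\{0,\ \rho(S)-c^{S\cup O}\},\qquad \rho(S)=\min(p,c^{K\setminus S}).
\]
Both $u$ and $\rho$ are monotone, and $u(K)=W$. Since $c^K=c^*$, we have $u(\emptyset)=0$. The first lemma is the argument of Davis and Maschler~\cite{DM} applied to $u$.

\begin{lemma}\label{lem:kernel}
If $x$ is in the prekernel of $u$, then $x$, extended by zeros, is an imputation that is stable for $K$.
\end{lemma}

\begin{proof}
Suppose that $x_i<0$. Then $\{i\}$ has positive excess in $u$, so the maximum excess is positive, and it is attained neither by $\emptyset$ nor by $K$. Adding $i$ to a coalition strictly raises its excess, so every maximizer contains $i$. For $j$ outside some maximizer we get $\sigma_{ij}>\sigma_{ji}$, a contradiction. Hence $x\ge0$.

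Let $(S,\delta)$ be an objection of $i\in K$ against $j\in K$, and let $T\subseteq K$ attain $\sigma_{ji}$. By monotonicity,
\[
\delta(T\cup O)\le e(S)\le u(S\cap K)-x(S\cap K)\le\sigma_{ij}=\sigma_{ji}=e(T\cup O).
\]
Thus $T\cup O$ counters the objection.
\end{proof}

Now let the network be specialized. Fix a cheapest path with the fewest services. Let $q_1,\dots,q_r$ be its owners in order, and put $P=\{q_1,\dots,q_r\}$. Then $r\ge2$, and no proper subset of $P$ contains a path. Let $A$ be the set of owners of the out-neighbors of $s$, and $B$ the set of owners of the in-neighbors of $t$. Define
\begin{equation}\label{eq:K}
K=P\cup A\ \text{ in case (a)},\qquad K=P\cup A\cup B\ \text{ in case (b)}.
\end{equation}
If both cases apply, use (b). Since $A$ is a cut, $K$ is an alliance.

\begin{lemma}\label{lem:oracle}
For the alliance~\eqref{eq:K}, every $x\in\mathbb Q^K$ and all distinct $i,j\in K$, a coalition attaining $\sigma_{ij}(x)$ can be found in polynomial time.
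\end{lemma}

\begin{proof}
Call a coalition \emph{optimal} if it attains $\sigma_{ij}(x)$. We list polynomially many candidates, each containing $i$ and not $j$, and show that one is optimal. Each candidate is evaluated by two shortest path computations.

Let $Z=\{i\}\cup\{k\in K-j:x_k<0\}$. By monotonicity, some optimal $S$ contains $Z$. If $u(S)=0$, then $Z$ is optimal, so we list $Z$. Assume from now on that $u(S)>0$, and let $Q$ be a cheapest path contained in $S\cup O$.

\emph{Completing a set.} Given $F\subseteq K-j$, delete the services of $j$. Give a service $w$ with owner $k$ the length $c_w+x_k$ if $k\in K\setminus(F\cup Z)$, and the length $c_w$ otherwise. Let $Q_F$ be a shortest path for these lengths; if no path remains, discard $F$. The \emph{completion} of $F$ is
\[
S_F=F\cup Z\cup(\own(Q_F)\cap K).
\]
We claim that
\begin{equation}\label{eq:complete}
F\subseteq S\ \text{ and }\ \rho(F)\ge\rho(S)\quad\Longrightarrow\quad S_F\text{ is optimal}.
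\end{equation}
Indeed, a path meets each provider at most once, and $x\ge0$ on $S\setminus Z$. Hence
\begin{align*}
u(S)-x(S)&=\rho(S)-c(Q)-x(S)\\
&\le\rho(F)-x(F\cup Z)-\operatorname{length}(Q)\\
&\le\rho(F)-x(F\cup Z)-\operatorname{length}(Q_F)\\
&=\rho(F)-c(Q_F)-x(S_F)\ \le\ u(S_F)-x(S_F).
\end{align*}

\emph{Case (a).} Identify providers with their services. The path $s,q_1,\dots,q_r,t$ has no backward chord, because the graph is acyclic. It has no forward chord, because costs are non-negative and it has the fewest services among cheapest paths. In particular $K\setminus A=\{q_2,\dots,q_r\}$.

A path contained in $K$ can be shortened, at no extra cost, by going directly from $s$ to its last service in $A$. No path has just one service, so the shortened path has the form
\[
s,\ a,\ q_\ell,\ q_{\ell+1},\dots,q_r,\ t\qquad(a\in A,\ 2\le\ell\le r).
\]
For $1\le h\le r$, let $d_h(a)$ be the least cost of such a path through $a$ with $\ell>h$, or $\infty$ if there is none. For $X\subseteq K$, let $h(X)$ be the largest index $h\ge2$ with $q_h\in X$, or $1$ if there is none. Then
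\begin{equation}\label{eq:rho}
\rho(X)=\min\Bigl(p,\ \min_{a\in A\setminus X}d_{h(X)}(a)\Bigr).
\end{equation}
For each $h$ and each finite $\theta\in\{p\}\cup\{d_h(a):a\in A\}$, let $F_{h,\theta}$ consist of all $a\in A$ with $d_h(a)<\theta$, together with $q_h$ if $h\ge2$. There are at most $r(|A|+1)$ such sets. List the completions of those that avoid $j$.

Take $h=h(S)$ and $\theta=\rho(S)$. By~\eqref{eq:rho}, $F_{h,\theta}\subseteq S$ and $\rho(F_{h,\theta})\ge\theta$. By~\eqref{eq:complete}, the completion of this set is optimal.

\emph{Case (b).} Put $M=\{q_2,\dots,q_{r-1}\}$. Each $q\in M$ is the only member of $K$ in its stage, so $\rho(\{q\})=p$. List the completions of the sets $\{q\}$ with $q\in M-j$. If $S$ meets $M$, one of them is optimal by~\eqref{eq:complete}.

Otherwise $S\subseteq A\cup B$. For $a\in A$ and $b\in B$, put $d(a,b)=c^{M\cup\{a,b\}}$. Every $X\subseteq A\cup B$ satisfies
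\[
\rho(X)=\min\Bigl(p,\ \min_{a\in A\setminus X,\ b\in B\setminus X}d(a,b)\Bigr).
\]
So for $\theta\le p$, we have $\rho(X)\ge\theta$ if and only if $X$ is a vertex cover of the bipartite graph $H_\theta$ on $A\cup B$ whose edges are the pairs with $d(a,b)<\theta$.

Consider every $\theta\le p$ that equals $p$ or some $d(a,b)$, and every $(a_0,b_0)\in A\times B$. List a vertex cover of $H_\theta$ of minimum $x$-weight among those that contain $i,a_0,b_0$ and avoid $j$, if one exists. This is a bipartite vertex cover problem, after including the prescribed vertices, the neighbors of $j$, and the vertices other than $j$ of negative weight.

Take $\theta=\rho(S)$, and let $a_0,b_0$ be the first and last owners of $Q$. Then $S$ is one of the admissible covers, so the listed cover $X$ has $x(X)\le x(S)$ and $\rho(X)\ge\rho(S)$. All other owners of $Q$ lie in $O$, so $X\cup O$ contains $Q$. Therefore $u(X)\ge u(S)$, and $X$ is optimal.
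\end{proof}

\begin{theorem}\label{th:main}
For every specialized network and every budget $p>c^*$, Algorithm~\ref{alg} computes in polynomial time an alliance $K$ and an imputation that is stable for $K$. In case (b) with two stages, $K$ is the grand coalition.
\end{theorem}

\begin{proof}
Applying Lemma~\ref{lem:oracle} to all ordered pairs gives a proper non-empty coalition of maximum excess in $u$. The values of $u$ have polynomial encoding length. The theorem of Faigle, Kern and Kuipers therefore yields a prekernel vector in polynomial time, and it is stable by Lemma~\ref{lem:kernel}. With two stages, $A\cup B=N$.
\end{proof}

\begin{algorithm}[ht]
\KwIn{A specialized network and a budget $p$.}
\KwOut{An alliance and a stable imputation for it.}
find a cheapest path with the fewest services, and form $K$ by~\eqref{eq:K}\;
compute $x$ in the prekernel and the least core of $u$, using Lemma~\ref{lem:oracle} as the oracle\;
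set $x_k=0$ for $k\notin K$ and return $(K,x)$\;
\caption{Computing a stable alliance.}\label{alg}
\end{algorithm}

The two lemmas also give a sound detection test. Given observed profits $x$ that form an imputation for this $K$, check whether $\sigma_{ij}(x)=\sigma_{ji}(x)$ for all pairs. A positive answer certifies stability. A negative answer is inconclusive.

\subsection{Providers with two services}

Theorem~\ref{th:main} cannot be extended to two services per provider, whatever alliance one chooses, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:np}
It is NP-hard to find an alliance together with an imputation that is stable for it. It is also NP-hard to find a stable imputation for the grand coalition. Both statements hold for two-stage networks with zero costs in which every provider owns one service in each stage.
\end{theorem}

\begin{proof}
Let $H$ be a graph and let $2\le k\le|V(H)|$. We decide whether $H$ has an independent set of size $k$.

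Build a graph $\Gamma$ with two \emph{halves}. For each vertex of $H$, each half has a \emph{block} consisting of a copy of that vertex and $k-1$ \emph{dummies}. There are no edges inside a block. Vertices in different blocks are adjacent, except for two copies, in the same half, of non-adjacent vertices of $H$. Thus an independent set of $\Gamma$ is either a subset of a block or an independent set of one copy of $H$.

The providers are the vertices of $\Gamma$. Each owns a first-stage service, joined from $s$, and a second-stage service, joined to $t$. There is an arc from the first service of $a$ to the second service of $b$ when $ab$ is an edge. Costs are zero and $p=1$.

An independent set lies in one half, so its complement contains the other half and hence an edge. By~\eqref{eq:v}, the complements of independent sets have value $1$, and all other coalitions have value $0$. For independent $I$ we have $e(N\setminus I)=x(I)$.

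Let $x$ be stable for an alliance $K$. Then $K$ contains a half; choose any such half $\Gamma_1$. We first prove:
\begin{quote}
$(*)$ Let $i\in\Gamma_1$ and $x_j>0$. Let $I$ be independent, with $j\in I$ and $i\notin I$. Then some independent $I'$ with $i\in I'$ and $j\notin I'$ has $x(I')\ge x(I)$.
\end{quote}
The vertex $i$ has a neighbor in each half, so it has a neighbor $w\notin I$. If $(*)$ fails, choose $\eta>0$ such that $x(I')<x(I)-\eta$ for every such $I'$, including $I'=\{i\}$. Let $i$ object against $j\in K$ with the coalition $N\setminus I$ and the gains $\delta_i=\eta$ and $\delta_w=x(I)-\eta$. As $x_j>0$, a countering coalition has positive value, so it is $N\setminus I'$ for one of these sets $I'$. It contains $w$, and $\delta_w$ exceeds its excess $x(I')$. The objection is justified, a contradiction.

Let $\lambda>0$ be the maximum $x$-weight of an independent set. Let $D$ be a block of $\Gamma_1$, let $h\in D$ be its copy of a vertex of $H$, and let $d\in D$ be a dummy. Every independent set containing $d$ lies in $D$.

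\emph{We have $x(D)=\lambda$.} Otherwise an independent set $I$ of weight $\lambda$ contains some $j\notin D$ with $x_j>0$. Then $d\notin I$, and $(*)$ with $i=d$ gives $x(D)\ge\lambda$, a contradiction.

\emph{We have $x_j\le x_d$ for all $j\in D$.} Otherwise $(*)$ with $i=d$ and $I=D-d$ gives $\lambda-x_j\ge\lambda-x_d$, a contradiction. Hence the dummies of $D$ receive equal amounts, and $x_h\le\lambda/k\le x_d$.

Suppose that $H$ has no independent set of size $k$, and that $x_h<x_d$ in some block $D$ of $\Gamma_1$. Then $x_h<\lambda/k$. Apply $(*)$ with $i=h$, $j=d$ and $I=D-h$, whose weight is $\lambda-x_h>(k-1)\lambda/k$. If $I'\subseteq D-d$, then $x(I')\le\lambda-x_d<x(I)$. Otherwise $I'$ lies in the copy of $H$ in $\Gamma_1$, and $x(I')\le(k-1)\lambda/k<x(I)$. Both cases contradict $(*)$. So $x$ is constant on $\Gamma_1$.

Suppose instead that $H$ has an independent set of size $k$, with copy $I$ in $\Gamma_1$. If $x$ were constant on $\Gamma_1$, its value there would be $\lambda/k$, and $x(I)=\lambda$. Take $j\in I$ and a dummy $i$ in the block $D$ of $j$. Then $(*)$ gives $x(D-j)\ge\lambda$, which is false.

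Thus $H$ has an independent set of size $k$ if and only if $x$ is not constant on $\Gamma_1$. The argument applies to every alliance, including $K=N$.
\end{proof}

\subsection{Testing the grand coalition}

We now allow arbitrary ownership and ask when the vector~\eqref{eq:cce} is stable.

\begin{theorem}\label{th:pi}
Deciding whether a given imputation is stable for the grand coalition is $\Pi_2^p$-complete. This remains true when $p=\pv$ and the imputation is $\hat x$.
\end{theorem}

\begin{proof}
For fixed $i,j,S$, the justified gain vectors are the solutions of a system of weak and strict linear inequalities. Its coefficients lie in $\{0,\pm1\}$ and its right-hand sides have polynomial size. If it is solvable, it has a solution of polynomial size. So instability is established by guessing an objection and checking all $T$, and stability is in $\Pi_2^p$.

For hardness, let $\Phi(\alpha,\beta)$ be a 3-CNF formula with $k\ge1$ variables $\alpha_\ell$ and $k'\ge1$ variables $\beta_\ell$. Deciding $\forall\alpha\,\exists\beta\,\Phi$ is $\Pi_2^p$-complete~\cite{Wrathall}. The providers are $g$, $h$, a set $R$ of size $k+1$, and one provider for each literal. Thus $n=3k+2k'+3$. Put $p=n$.

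The network is a parallel union of \emph{branches}. A branch is specified by a sequence of sets of providers and a \emph{reward}. Each set gives a stage with one new service for each of its members, and consecutive stages are completely joined. Services in the first stage cost $p$ minus the reward, and the others cost $0$. The branches are as follows.
\begin{enumerate}
\item For $F=N$ and for each $F=N-i$: one singleton stage for each member of $F$, with reward $|F|$.
\item For each $F=N\setminus\{i,i'\}$, where the pair $\{i,i'\}$ equals $\{g,h\}$ or is disjoint from it: the same stages, with reward $|F|+\frac12$.
\item The stage $\{g\}$, a singleton stage for each member of $R$, and the stages $\{\alpha_\ell,\neg\alpha_\ell\}$, with reward $2k+2+\frac12$.
\item The stages $\{h\}$, $R$, $\{\alpha_\ell,\neg\alpha_\ell\}$ and $\{\beta_\ell,\neg\beta_\ell\}$, and one stage with the literals of each clause, with reward $k+k'+2+\frac1{2k+2}$.
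\end{enumerate}
Only the branch for $F=N$ has reward above $n-1$. Hence $c^*=0$, every $m_j$ equals $1$, $p=\pv$, and $\hat x$ is the all-ones vector.

Any two paths share an owner. Indeed, every path has at least four owners, and paths of types 1 and 2 miss at most two providers. Two paths of type 3 share $g$, two of type 4 share $h$, and one of each share a member of $R$. So $v(S)$ is the largest reward of a path contained in $S$, or $0$ if there is none.

The number of owners of a path is at least the integer part of its reward. For type 4, equality holds exactly when the chosen literals form a satisfying assignment. The non-empty coalitions of non-negative excess at $\hat x$ are therefore:
\begin{itemize}
\item the sets $F$ of type 1, with excess $0$, and of type 2, with excess $\frac12$;
\item the sets $S_\alpha$, consisting of $g$, $R$ and the $k$ literals that an assignment $\alpha$ makes false, with excess $\frac12$;
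\item the sets $T_{\alpha,\beta,w}$, consisting of $h$, one $w\in R$ and the literals made true by a satisfying assignment $(\alpha,\beta)$, with excess $\frac1{2k+2}$.
\end{itemize}
Every objection has total gain at most $\frac12$. For $(i,j)\ne(g,h)$, some coalition of excess $\frac12$ contains $j$ and not $i$: a set of type 2 if $\{i,j\}\neq\{g,h\}$, and any $S_\alpha$ if $(i,j)=(h,g)$. So only an objection of $g$ against $h$ can be justified, and it must use some $S_\alpha$.

If $\Phi(\alpha,\beta)$ holds for some $\beta$, choose $w\in R$ with $\delta_w\le\frac1{2k+2}$. The coalition $T_{\alpha,\beta,w}$ meets $S_\alpha$ only in $w$, so it counters the objection.

If no such $\beta$ exists, give $\frac1{2k+1}$ to each literal of $S_\alpha$ and the positive remainder to $g$. The coalition $N-g$ has excess $0$ and cannot counter. Every $T_{\alpha',\beta,w}$ has $\alpha'\ne\alpha$, so it contains a literal of $S_\alpha$, whose gain exceeds $\frac1{2k+2}$. The objection is justified.

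Hence $\hat x$ is stable if and only if $\forall\alpha\,\exists\beta\,\Phi$ holds.
\end{proof}

In well-connected networks the formula is stable, but so are many other divisions.

\begin{theorem}\label{th:many}
Suppose that there are five pairwise disjoint cuts, and five paths of cost at most $c^*+W/16$ with pairwise disjoint sets of owners. Then every imputation with $\max_jx_j\le W/9$ is stable for the grand coalition. These imputations occupy at least a fraction $1-n(8/9)^{n-1}$ of the simplex of imputations. They include $\hat x$ when $p\ge\pv$.
\end{theorem}

\begin{proof}
Let $(S,\delta)$ be an objection of $i$ against $j$, and put $y=x+\delta$. Then $y(N)\le2W$ and $y_j=x_j$. Take four of the paths and four of the cuts, all avoiding $i$. Choose one path $Q$ and one cut $C$ from them, independently and uniformly, and put $T=\own(Q)\cup C\cup\{j\}$. Always $v(T)\ge15W/16$. Each provider other than $j$ lies in $T$ with probability at most $1-(3/4)^2=7/16$. Hence
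\[
\mathbb E\,y(T)\le x_j+\tfrac7{16}(2W-x_j)\le\tfrac{15}{16}W.
\]
Some $T$ thus has $y(T)\le v(T)$, and it counters the objection.

For a uniformly random imputation, $\Pr[x_j>W/9]=(8/9)^{n-1}$, which gives the volume bound. Finally, each of the five paths meets each cut, so $|N_p|\ge25$. Each provider is avoided by one of these paths, so $m_j\le W/16$. For $p\ge\pv$ this gives $0\le\hat x_j\le W/16+W/25<W/9$.
\end{proof}

The hypotheses hold, for example, with five completely joined stages of five single-service providers each, once the budget is large enough.

\section{Comparison with the VCG mechanism}

Stable imputations exist at every budget, so the VCG payment is not a threshold for their existence. It does bound the budgets at which the core is non-empty, and it bounds them from above.

For a specialized network, with $P$ as before, define
\[
\Pi=\{x\in\mathbb R_{\ge0}^P:\ x(X)\le c^{-X}-c^*\text{ for all }X\subsetneq P\},\qquad p_0=c^*+\sup_{x\in\Pi}x(P).
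\]

\begin{theorem}\label{th:core}
In every network the core is empty if $p>\pv$. In a specialized network the following hold.
\begin{enumerate}
\item The core is non-empty if and only if $p\le p_0$, and $p_0$ is computable in polynomial time.
\item If $p\le p_0$, the output of Algorithm~\ref{alg} is in the core, and so is stable for the grand coalition.
\item We have $p_0\le\pv$. When $\pv$ is finite, equality holds if and only if $(m_j)_{j\in P}\in\Pi$. Equality always holds for two stages.
\end{enumerate}
\end{theorem}

\begin{proof}
No provider owns a path, so $v(N-j)=\max\{0,W-m_j\}$. A core vector therefore satisfies $x_j\le m_j$ for all $j$. Summing gives $p\le\pv$.

Let the network be specialized. Since $m_j=0$ for $j\notin P$, core vectors vanish outside $P$. For an imputation supported on $P$, monotonicity shows that only the coalitions $N\setminus X$ with $X\subseteq P$ need to be checked. For $X=P$ the value is $0$. A proper subset $X$ of $P$ contains no path, so $v(N\setminus X)=\max\{0,p-c^{-X}\}$, and the constraint reads $x(X)\le c^{-X}-c^*$. Thus the core is $\{x\in\Pi:x(P)=W\}$. The polyhedron $\Pi$ is closed under scaling down, so the core is non-empty exactly when $p\le p_0$.

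If some $m_j$ is infinite, then $x_j$ is unbounded on $\Pi$, and $p_0=\pv=\infty$. Otherwise $\Pi$ is a polytope. A vector $x\ge0$ lies in it if and only if
\[
x\bigl((P-i)\setminus\own(Q)\bigr)\le c(Q)-c^*\qquad\text{for all }i\in P\text{ and all paths }Q.
\]
For fixed $i$, a most violated inequality is found by one shortest path computation, after adding $x_k$ to the cost of each service of $k\in P-i$. The ellipsoid method~\cite{GLS} then computes $p_0$. This proves~1.

If $p\le p_0$, a core vector of $v$ is supported on $P\subseteq K$, so it restricts to a core vector of $u$. The output $x$ lies in the least core of $u$, hence in its core. For every $S\subseteq N$ we get $x(S)=x(S\cap K)\ge u(S\cap K)\ge v(S)$. This proves~2.

Since $|P|\ge2$, the constraints of $\Pi$ include $x_j\le m_j$ for every $j\in P$. This gives the bound in~3 and the criterion for equality. When $|P|=2$ there are no other constraints.
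\end{proof}

In the four-provider example of~\cite{CCE}, we have $c^*=6$, and the positive values of $m_j$ are $6$ and $14$. Its core is thus non-empty exactly for the budgets up to $\pv=26$.

The gap in~3 can be arbitrarily large. Take two disjoint paths, each with $r$ single-service providers, of total costs $0$ and $1$. Then $\pv=r$, while $p_0=r/(r-1)$.

\section{Related work}

The closest work is~\cite{CCE}, from which we take the model and the idea of combining a cheapest path with a cut. An earlier manuscript of the same authors~\cite{CCE16} proposes a similar formula for a scheduling game. On the providers in $N_p$, the vector~\eqref{eq:cce} adds an equal share of the remainder to each marginal contribution. Driessen and Funaki~\cite{DF} studied when rules of this kind coincide with the prenucleolus.

Fragnelli, Garc\'ia-Jurado and M\'endez-Naya~\cite{FGM} introduced shortest path games. Aziz and S{\o}rensen~\cite{AS} and Fang, Li, Shan and Sun~\cite{FLSS} studied the least core and the nucleolus of path games. Lu, Xiao and Fang~\cite{LXF} recently did so for flow games with public arcs. In the path games, a coalition needs either to hold a path or to block all paths. In~\eqref{eq:v} its value depends both on its own path and on what its rivals can still offer. This brings in length-bounded cuts, which are NP-hard in general~\cite{Baier}.

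The game $u$ is a reduced game in the sense of Davis and Maschler~\cite{DM}, and the passage from an excess oracle to a prekernel vector is due to Faigle, Kern and Kuipers~\cite{FKK}. The new steps in Theorem~\ref{th:main} are the choice of alliance and the oracle of Lemma~\ref{lem:oracle}.

Greco, Malizia, Palopoli and Scarcello~\cite{GMPS} proved that membership in the bargaining set is $\Pi_2^p$-complete for graph games, and gave a general upper bound for compactly represented games. The encoding of objections and counter-objections by truth assignments in Theorem~\ref{th:pi} follows their approach. Theorem~\ref{th:np} concerns a different task, that of finding any stable outcome at all. The averaging in Theorem~\ref{th:many} is the load argument for quorum systems of Naor and Wool~\cite{NW}.

The program defining $p_0$ is a variant of the payment bound NTUmax of Elkind, Goldberg and Goldberg~\cite{EGG}, which builds on Karlin, Kempe and Tamir~\cite{KKT}; the constraint for $X=P$ is absent here. With the same omission, the criterion for $p_0=\pv$ is the condition that agents are substitutes~\cite{BVSV}.

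\section{Conclusion}

Specialized providers can find a stable alliance in polynomial time at every budget. With two services per provider the problem becomes NP-hard. With unrestricted ownership, even testing the formula of~\cite{CCE} is $\Pi_2^p$-complete. The VCG payment limits the existence of the core, and plays no role in the existence of stable imputations.

It remains open whether a stable imputation for the grand coalition can be found in polynomial time in every specialized network. Our results give one for two stages, for budgets up to $p_0$, and for the well-connected networks of Theorem~\ref{th:many}.

\end{document}
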